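# The Limits of Spectral Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse two-community block model, belief propagation started from the second nonbacktracking eigenvector approaches the optimal accuracy. We ask whether a better matrix could make belief propagation unnecessary, and show that it cannot, anywhere above the Kesten–Stigum threshold. Hyperplane rounding of outlier eigenvectors of bounded local matrices misses the optimum by a constant, whatever the matrices and however many are used. If each vertex may instead apply a Lipschitz rule to $k$ linear measurements of the eigenvectors, the smallest possible loss is $k^{-\Theta(1)}$.

The main ingredient is a structure theorem: every outlier eigenvector of every bounded local matrix is, at a typical vertex, an affine function of distant hidden labels. Its proof resamples a few edges and does not use the trace method.

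## 1 Introduction

In the stochastic block model $\mathrm{SBM}(n,d,\lambda)$, vertices receive independent uniform labels $\sigma_u\in\{\pm1\}$. Each pair $u,v$ is then joined independently with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$. An estimate $\hat\sigma$ is scored by its *overlap* $\frac1n|\langle\hat\sigma,\sigma\rangle|$. Throughout, $d$ and $\lambda\in(-1,1)$ are constants with $d\lambda^2>1$. The best asymptotic overlap is then a number $\mathrm{OPT}>0$, identified in [MNS16, YP22].

Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] approach $\mathrm{OPT}$ in two steps. They compute the second unit eigenvector $\xi$ of the nonbacktracking matrix. Each vertex then combines many nearby entries of $\xi$ by belief propagation (BP).

**Is belief propagation necessary?** In ordinary spectral clustering, a vertex reads only its own entries of a few eigenvectors. Many matrices have been designed to make these entries more informative. Could a sufficiently clever matrix do the work of BP? If not, how much of the eigenvectors must a vertex read? To answer, we have to reason about all matrices at once.

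Write $B_r(u)$ for the unlabeled ball of radius $r$ rooted at $u$.

**Definition 1.1 (Local matrix).** A *local matrix* of radius $r\ge1$ assigns to each finite graph $G$ a symmetric matrix $M_G$ indexed by its vertices. Row $u$ is supported on $B_r(u)$ and is determined by that ball, compatibly with isomorphisms. We require $\sup_G\|M_G\|<\infty$.

The *bulk* $\Sigma(M)$ is the closure of the set of eigenvalues of $M$ on finite trees. A *$\delta$-outlier* is an eigenvector whose eigenvalue is at distance at least $\delta$ from $\Sigma(M)$.

Every finite tree occurs as $\Omega(n)$ components of the block model. So every neighborhood of a point of the bulk contains $\Omega(n)$ eigenvalues.

Normalized and regularized Laplacians are local matrices. After a degree cutoff, so are the adjacency matrix, the Bethe Hessian and constant-length walk counts. The class is closed under taking polynomials.

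> **Algorithm 1: a spectral algorithm with $k$ measurements**
>
> 1. *Compute eigenvectors.* Take any fixed number of vectors of norm at most $\sqrt n$. Each is a $\delta$-outlier of some local matrix, or a multiple of $\xi$.
> 2. *Measure.* Each vertex $u$ forms $z_u\in\mathbb R^k$, consisting of $k$ linear combinations of the entries of these vectors in $B_R(u)$.
> 3. *Round.* Independently for each $u$, output $\hat\sigma_u\in\{\pm1\}$ with mean $f_u(z_u)$.
>
> The coefficients and the function $f_u:\mathbb R^k\to[-1,1]$ depend only on $B_R(u)$ and private coins. These rules, the matrices, $\delta$ and $R$ do not depend on $n$.

The algorithm has *scale* $L\ge1$ if every $f_u$ is $L$-Lipschitz and $\frac1n\sum_u\mathbb E\|z_u\|^2\le L^2$, where the expectation is over the coins.

**Theorem 1.2 (Main theorem).** There are $c,C>0$, depending only on $d$ and $\lambda$, such that each of the following bounds holds with high probability over the graph.

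- **(a)** A spectral algorithm with $k$ measurements and scale $L$ has expected overlap at most $\mathrm{OPT}-c\,(k+\log L)^{-C}$.
- **(b)** If $k=1$ and every $f_u$ is monotone, the expected overlap is at most $\mathrm{OPT}-c$, whatever the scale.
- **(c)** For every $k$, some spectral algorithm with $k$ measurements and scale $\sqrt k$ has expected overlap at least $\mathrm{OPT}-Ck^{-c}$.

Part (b) covers cutting a spectral embedding of any dimension by an arbitrarily sharp soft threshold along a hyperplane. It still applies after any local linear smoothing.

By (a) and (c), accuracy $\mathrm{OPT}-\varepsilon$ takes $(1/\varepsilon)^{\Theta(1)}$ measurements per vertex, even if the scale may be exponential in $k$. The algorithm in (c) is that of [HHMRS26]. Thus no choice of matrices improves its number of measurements by more than a power.

**Every outlier is local and linear.** The analysis in [HHMRS26] approximates $\xi$ by a sum of hidden labels over walks of constant length. We show that this is an instance of a general law. An *affine statistic of depth $j$* has the form
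$$\Phi(u)=a(u)+\sum_{w:\ \mathrm{dist}(u,w)=j}b(u,w)\,\sigma_w,$$
with coefficients determined by an unlabeled ball of constant radius around $u$.

**Theorem 1.3 (Structure of outliers).** For every local matrix $M$ and all $\delta,\varepsilon,j_0>0$, there is a finite list of affine statistics of depth at least $j_0$ with the following property. With high probability, every $\delta$-outlier $y$ of $M_G$ with $\|y\|^2=n$ satisfies $\frac1n\sum_u|y_u-\Phi(u)|\le\varepsilon$ for some $\Phi$ in the list.

**Scope.** We do not determine the exponent in $k^{-\Theta(1)}$. We do not treat semidefinite programs, matrices of growing radius, eigenvectors inside the bulk, or rounding rules sensitive to $o(1)$ changes in $z_u$.

### 1.1 Related work

**Particular matrices.** Bordenave, Lelarge and Massoulié [BLM15] analyzed the nonbacktracking matrix by the trace method. The Bethe Hessian was proposed in [SKZ14], retuned for accuracy in [DCT19], and analyzed in [SZ25].

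The closest results to Theorem 1.3 are the walk-score lemma of [HHMRS26] and the work of Dong and McKenzie [DM26]. The latter describes the negative outliers of the standard Bethe Hessian as sums of labels with Green's function weights. Both identify a local candidate with the true eigenvector using spectral information about that particular matrix. Our argument needs neither a candidate nor a count of the outliers.

**Outliers of random graphs.** Friedman's theorem [Fri08] and its extension [BC19] control the outliers of random regular graphs and lifts. We borrow two other ideas from the study of regular graphs: local limits of eigenvectors [BS19] and edge resampling [BHY19].

**Restricted inference on trees.** Jain, Koehler, Liu and Mossel [JKLM19] prove lower bounds for message passing with bounded memory. Our restriction is to linear measurements. We handle it by the standard reduction from sketching to one-way communication; see [AMS99, KNR99].

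Yu and Polyanskiy [YP22] prove that BP from noisy leaves converges to the optimum, and [MNS16] proves a contraction at large signal-to-noise ratio. Part (c) needs an exponential rate for all $d\lambda^2>1$, which we derive from [YP22] in Section 6.

## 2 Technical overview

**Cutting an eigenvector.** Let $y$ be an outlier with eigenvalue $\theta$. Since $\theta$ is outside the bulk, $M-\theta$ has a bounded inverse on every forest. So if we delete a small random fraction of the edges, we can repair $y$ near each deleted edge. The result is close to the outlier space of the smaller graph.

That space has dimension $o(n)$, while there are $\Omega(n)$ deleted edges. By a union bound, no vector in the space can be correlated with their positions. Hence the repaired vector looks independent on the two sides of a typical edge, given the two endpoint labels.

Cutting all edges at depth $j$ then writes an entry of $y$ as a sum of conditionally independent terms, one for each vertex at that depth. Their total variance tends to zero. Each conditional mean is a function of one sign, and is therefore affine.

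**Why linear measurements lose.** Give $N$ disjoint subtrees of the broadcast tree to Alice and the rest to Bob. If $N\gg k\log(kLN)$, typical inputs of Alice collide with very different inputs having almost the same measurements. The nonlinearity of BP lets Bob's input expose any such difference at the root. We arrange for this to cost a constant factor at each of $O(\log N)$ levels, so the loss is $N^{-O(1)}$.

## 3 Preliminaries

### 3.1 The broadcast tree

Let $T$ be a Galton–Watson tree with $\mathrm{Poi}(d)$ offspring and root $o$. The root spin is uniform, and each child copies its parent's spin with probability $(1+\lambda)/2$. Write $|v|$ for depth, $T_v$ for the subtree below $v$, and $\sigma_{\le j}$ for the spins to depth $j$.

Let $m_j$ be the posterior mean of $\sigma_o$ given $T$ and the spins at depth $j$. Then $\mathbb E|m_j|\downarrow\mathrm{OPT}$ [MNS16, YP22]. BP computes $m_j=\tanh h_o$ from
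$$h_v=\sum_{w\text{ child of }v}F(h_w),\qquad F(x)=\operatorname{artanh}(\lambda\tanh x),$$
with $h_w=\sigma_w\cdot\infty$ at depth $j$. We call $F(h_w)$ the *message* of $w$. The function $F$ is odd and bounded by $K_0=\operatorname{artanh}|\lambda|$. Also $0<|F'|\le|\lambda|$ on $\mathbb R$, and $F'$ vanishes at infinity.

For fixed $T$, define a subspace of the square-integrable functions of the spins:
$$\mathcal A(T)=\bigcap_j\overline{\operatorname{span}}\,\bigl(\{1\}\cup\{\sigma_w:|w|\ge j\}\bigr).$$
It does not depend on the choice of root. If $X\in\mathcal A(T)$, then $\mathbb E[X\mid T,\sigma_{\le j}]$ is affine in the spins at depth $j$. Indeed, the conditional mean of a deeper spin is a multiple of its ancestor's spin.

### 3.2 Typical sequences

We isolate the properties of the random graph that we need, and then argue deterministically. Fix the matrices in use and $\delta$.

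A *test function* is a $[-1,1]$-valued function of a rooted graph with spins and real vertex marks. It vanishes unless a labeled ball of some fixed radius has a prescribed isomorphism type, and it is then a Lipschitz function of the marks in that ball. Fix a countable family of test functions that separates finite signed measures.

Color each edge of $G$ red independently with probability $p$, and let $G^0$ consist of the other edges. Let $V^0$ be the span of the $(\delta/2)$-outliers of $M_{G^0}$. For a test function $\varphi$ and $x\in\mathbb R^n$, let $\varphi_x(u)$ be its value on $(G^0,\sigma,x)$ rooted at $u$. With $\langle\cdot\rangle$ denoting the average over vertices, put
$$\Gamma(x)=\frac1n\sum_{(u,v)\text{ red}}\varphi_x(u)\psi_x(v)-pd\bigl(\langle\varphi_x\rangle\langle\psi_x\rangle+\lambda\langle\sigma\varphi_x\rangle\langle\sigma\psi_x\rangle\bigr).$$
The sum counts both orientations of each red edge.

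Let $W^{(\ell)}_{u\to v}$ be $(d\lambda)^{-\ell}$ times the sum of the final labels of the nonbacktracking walks of length $\ell+1$ that begin with $u\to v$.

**Definition 3.1.** A deterministic sequence of labeled graphs $(G_n,\sigma_n)$, with $n\to\infty$ along any subsequence, is *typical* if:

- **(T1)** It converges locally to the broadcast tree, and all averages $\frac1n\sum_u|B_\rho(u)|^q$ converge to their tree values.
- **(T2)** For each matrix in use, rational $p\in(0,1)$, integer $A$, and pair $\varphi,\psi$ in our family,
$$\mathbb E\sup\{|\Gamma(x)|:x\in V^0,\ \|x\|^2\le An\}\to0,$$
where the expectation is over the coloring.
- **(T3)** For each $\ell$, $\ \limsup_n\min_\pm\bigl\|\xi\pm W^{(\ell)}/\|W^{(\ell)}\|\bigr\|\le C(d\lambda^2)^{-\ell/2}$, with $C=C(d,\lambda)$.

**Lemma 3.2.** A property that holds eventually along every typical sequence holds with high probability in the block model.

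*Proof.* Typicality says that countably many error terms tend to zero. It suffices to show that each does so in probability, because then every subsequence has a further subsequence that is almost surely typical. For (T1) this is the standard local law [BLM15]. For (T3) it is the walk-score lemma [HHMRS26, Section 4.1].

For (T2), we first show that $\dim V^0=o(n)$. On an interval containing all spectra of $M$, choose a nonnegative polynomial $P$ that is at most $\varepsilon$ on $\Sigma(M)$ and at least $1$ at distance $\delta/2$ or more from it. If a large ball around $u$ is a tree, then $P(M_{G^0})_{uu}$ equals the corresponding entry for a finite tree, so it is at most $\varepsilon$. Thus $\dim V^0\le\operatorname{tr}P(M_{G^0})\le\varepsilon n+o(n)$.

Given $(G^0,\sigma)$, each non-edge $uv$ of $G^0$ is red independently with probability $(1+O(1/n))\frac{pd}n(1+\lambda\sigma_u\sigma_v)$. For fixed $x$, Bernstein's inequality gives $|\Gamma(x)|\le\varepsilon$ except with probability $e^{-\Omega(n)}$. The ball in $V^0$ has an $\varepsilon\sqrt n$-net of size $e^{o(n)}$, so we can take a union bound. Finally, Cauchy–Schwarz and (T1) give $|\Gamma(x)-\Gamma(x')|=O(\|x-x'\|/\sqrt n)$. Since $|\Gamma|\le 2|E(G)|/n+2d$, the conditional expectation also tends to zero. ∎

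Suppose vectors of norm at most $\sqrt n$ are placed on a typical sequence. By tightness, the marked graphs converge locally along a subsequence. The limit is unimodular [AL07]. That is, it obeys the mass transport principle, and in particular a property that holds almost surely at the root holds almost surely at every vertex.

## 4 Outliers are affine in distant labels

**Theorem 4.1.** Let $(G_n,\sigma_n)$ be typical, and let $y_n$ be $\delta$-outliers of $M_{G_n}$ with $\|y_n\|^2\le n$. Suppose $(G_n,\sigma_n,y_n)$ converges locally to $X=(T,\sigma,y)$. Then $y$ is a function of the labeled tree, and for almost every $T$, every entry $y_u$ belongs to $\mathcal A(T)$.

Constants in this section may depend on $M$, $\delta$ and the law $\mu$ of $X$.

Pass to a subsequence on which the eigenvalues converge to $\theta$, and replace $M$ by $M-\theta I$. Then $M_Ty=0$ and $\mathbb Ey_o^2\le1$. On every finite forest, $\|Mx\|\ge\delta\|x\|$. By locality, the same holds for finitely supported $x$ on every locally finite forest. So on each such forest, $M$ is a bounded self-adjoint operator on $\ell^2$ with $\|M^{-1}\|\le1/\delta$.

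**The cutting operation.** For an edge $e$, let $w_e=\sum_{\mathrm{dist}(a,e)\le2r}y_a^2$. The vector $s_e=(M_{T-e}-M_T)y$ is supported within distance $r$ of $e$, and $\|s_e\|^2\le Cw_e$. Define
$$y^e=y-M_{T-e}^{-1}s_e,\qquad\text{so that}\qquad M_{T-e}\,y^e=0 .$$
If $e$ joins $v$ to its parent, let $Y_v$ be the restriction of $y^e$ to $T_v$. By invertibility,
$$Y_v\text{ is the only solution of }M_{T_v}Y_v=0\text{ with }Y_v-y\in\ell^2(T_v).\tag{1}$$
Write $X_v=(T_v,\sigma,Y_v)$. Write $X^{-v}$ for the other component of $T-e$, rooted at $o$ and marked by $\sigma$ and $y^e$.

We state two lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 4.2 (Dense neighborhoods carry little mass).** For all $\rho$ and $q$, we have $\mathbb E[y_o^2|B_\rho(o)|^q]<\infty$.

**Lemma 4.3 (The two sides of a cut decouple).** For all test functions $\varphi,\psi$ in our family,
$$\mathbb E\sum_{v\sim o}\varphi(X^{-v})\psi(X_v)=d\bigl(\mu(\varphi)\mu(\psi)+\lambda\,\mu(\sigma_o\varphi)\,\mu(\sigma_o\psi)\bigr).$$

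*Proof of Theorem 4.1.* Let $\Pi(X)$ be the multiset $\{X_v:v\sim o\}$. By (1), $\Pi(X^{-v})$ is $\Pi(X)$ with $X_v$ removed. Lemma 4.3 is an identity between measures on pairs of marked trees. It therefore gives, for every measurable $g\ge0$,
$$\mathbb E\sum_{X'\in\Pi}g(\sigma_o,\Pi\setminus X',X')=d\;\mathbb E\int g(\sigma_o,\Pi,X')\,(1+\lambda\sigma_o\sigma')\,\mu(\mathrm dX'),$$
where $\sigma'$ is the root spin of $X'$. This is Mecke's equation, which characterizes Poisson processes [LP17, Theorem 4.1]. So, given $\sigma_o$, the process $\Pi$ is Poisson with intensity $d(1+\lambda\sigma_o\sigma')\mu(\mathrm dX')$.

By (1) again, $\Pi(X_v)$ consists of the $X_w$ for the children $w$ of $v$, so we may iterate. Order siblings uniformly at random. Given the labeled tree to depth $j$, the $X_v$ with $|v|=j$ are independent, with laws $\mu(\cdot\mid\text{root spin}=\sigma_v)$. Consequently:

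> Given $T$ and $\sigma_{\le j}$, the vectors $Y_v$ with $|v|=j$ are independent, and the law of $Y_v$ depends only on $T_v$ and $\sigma_v$.

Extend $Y_v$ by zero to $T$. Then $M_TY_v$ is finitely supported, and we set $g_v=-M_T^{-1}(M_TY_v)\in\ell^2(T)$. Both $Y_v-y\mathbf 1_{T_v}$ and $M_T(y\mathbf 1_{T_v})$ have squared norm at most $Cw_e$, where $e$ is the parent edge of $v$. Hence $\|g_v\|^2\le Cw_e$.

The vector $y-\sum_{|v|=j}Y_v$ lies in $\ell^2$. Applying $M_T$ identifies it as $\sum_{|v|=j}g_v$. So for $j\ge1$,
$$y_o=\sum_{|v|=j}g_v(o).$$
Given $T$, each term is a function of $Y_v$. Thus $\mathbb E[y_o\mid T,\sigma_{\le j}]$ is a sum of functions of single spins at depth $j$, and is affine in those spins. Moreover,
$$\sum_{j\ge1}\mathbb E\operatorname{Var}(y_o\mid T,\sigma_{\le j})\le\mathbb E\sum_{v\ne o}g_v(o)^2\le C\,\mathbb E\sum_{e\ni o}w_e\le C'\,\mathbb E\bigl[y_o^2|B_{2r+1}(o)|^2\bigr]<\infty .$$
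The first inequality uses conditional independence. The second is mass transport from $o$ to $v$, using that $g_v$ depends on the root only through the directed edge entering $v$. The third is mass transport again, and finiteness is Lemma 4.2.

Therefore $y_o$ is a function of the labeled tree, and lies in $\mathcal A(T)$ for almost every $T$. Unimodularity gives the same at every vertex. ∎

*Proof of Theorem 1.3.* Enumerate the affine statistics $\Phi_1,\Phi_2,\dots$ that have depth at least $j_0$, have rational coefficients, and vanish outside finitely many ball types. By Theorem 4.1, every limit $y_o$ is within $\varepsilon/2$ of one of them in $L^2$. To see this, condition on $\sigma_{\le j}$ and a large unlabeled ball, and then approximate the coefficients.

Suppose that no initial segment of the list works eventually along all typical sequences. Diagonalizing gives one typical sequence whose $i$-th graph has an outlier that is $\varepsilon$-far from each of $\Phi_1,\dots,\Phi_i$. Take a local limit. The bound $\|y_n\|^2\le n$ makes the normalized $\ell^1$ distances converge, so $\mathbb E|y_o-\Phi_i(o)|\ge\varepsilon$ for every $i$. This is a contradiction, and Lemma 3.2 finishes the proof. ∎

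### 4.1 Proof of Lemma 4.2

Let $S\subset T$ be finite, and let $S^+$ be its $2r$-neighborhood. The vector $M_T(y\mathbf 1_S)$ is supported within distance $r$ of $S$, where it equals $-M_T(y\mathbf 1_{S^+\setminus S})$. So $\delta\|y\mathbf 1_S\|\le C\|y\mathbf 1_{S^+\setminus S}\|$, and
$$\|y\mathbf 1_{S^+}\|^2\ge(1+c)\|y\mathbf 1_S\|^2.\tag{2}$$

Let $S_i$ be the set of vertices within distance $i$ of a vertex of degree greater than $\Delta$. We claim that, for large $\Delta$, all components of $S_\Delta$ are finite.

Otherwise, some ray from $o$ stays in $S_\Delta$ from some depth $i_0$ on. The expected number of descending paths of length $\ell$ with a given property is $d^\ell$ times its probability for a path carrying an independent Galton–Watson tree at each vertex. Mark a path vertex if its attached tree has, within depth $\Delta$, a vertex with at least $\Delta-1$ children. The marks are independent, each with probability at most
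$$\alpha=(\Delta+1)d^\Delta\Pr(\mathrm{Poi}(d)\ge\Delta-1)=e^{-\Delta\log\Delta+O(\Delta)}.$$
Beyond depth $i_0$, every window of $2\Delta+1$ path vertices must contain a mark. Since $d^{2\Delta+1}(2\Delta+1)\alpha<1$ for large $\Delta$, the expected number of such paths tends to zero as $\ell\to\infty$. This proves the claim.

Apply (2) repeatedly inside each component of $S_\Delta$, starting from its intersection with $S_\rho$. Averaging over these finite components by mass transport gives
$$\mathbb E[y_o^2\mathbf 1_{o\in S_\rho}]\le(1+c)^{-\lfloor(\Delta-\rho)/2r\rfloor}.$$
If $o\notin S_\rho$, then $|B_\rho(o)|\le(\Delta+1)^\rho$. Summing over $\Delta$ proves the lemma. ∎

### 4.2 Proof of Lemma 4.3

**Removing the localized part.** Obtain $\tilde y$ from $y_n$ by clipping its entries to $[-K_n,K_n]$ and zeroing those with $|B_{2r+1}(u)|>K_n$. Let $K_n\to\infty$ slowly. Then $\tilde y$ has the same local limit. The averages of $\tilde y_u^2|B_{2r+1}(u)|^2$ converge to the finite expectation in Lemma 4.2, so these quantities are uniformly integrable.

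This has two consequences. First, $\|M_G\tilde y\|^2=o(n)$. Indeed, the entries of $M_G\tilde y$ tend to zero in empirical distribution. Their squares are uniformly integrable: split $\tilde y$ into a bounded vector and a vector of small norm, and note that the image of the first is pointwise $O(|B_r(u)|^{1/2})$.

Second, define $w_e$ and $s_e$ on $G=G_n$ as before, using $\tilde y$. Then $\sum_ew_e=O(n)$, and the $w_e$ are uniformly integrable over the edges. This is because, by (T1) and Cauchy–Schwarz, only $O(\sqrt\eta\,n)$ vertices are within distance $2r$ of any given $\eta n$ edges.

**Repairing the vector.** Fix $\varepsilon\in(0,1)$ and a polynomial $P$ with $|1-xP(x)|\le\varepsilon$ on the bulk. Let $\rho$ exceed $(\deg P+3)r$ and the radii of $\varphi$ and $\psi$. Call a red edge *clean* if its $3\rho$-neighborhood in $G$ is a tree containing no other red edge. By uniform integrability and (T1), for small $p$ and then large $n$,
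$$\mathbb E\sum_{e\text{ red, not clean}}(1+w_e)\le\varepsilon^2pn.\tag{3}$$

Write $M_0=M_{G^0}$ and set
$$x=\tilde y-\sum_{e\text{ clean}}P(M_0)s_e .$$
Then
$$M_0x=M_G\tilde y+\sum_{e\text{ clean}}\bigl(I-M_0P(M_0)\bigr)s_e+s',$$
where $s'$ comes from the rows near the other red edges. By (3), $\mathbb E\|s'\|^2\le C\varepsilon^2pn$. The clean terms have disjoint supports. Each is computed inside a finite forest, so it has norm at most $\varepsilon\|s_e\|$. Similarly, $\|P(M_0)s_e\|\le2\|s_e\|/\delta$.

Let $x^0$ be the projection of $x$ onto $V^0$. All eigenvalues of $M_0$ on the orthogonal complement have modulus at least $\delta/2$. Hence, for large $n$,
$$\mathbb E\|x-x^0\|^2\le C\varepsilon^2pn,\qquad\mathbb E\|x^0-\tilde y\|^2\le Cpn,\qquad\|x^0\|^2\le Cn,\tag{4}$$
with $C$ independent of $\varepsilon$, $P$ and $p$. By (T2), $\mathbb E\,\Gamma(x^0)\to0$. We evaluate the two terms of $\Gamma(x^0)/p$.

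**The first term.** The $\rho$-neighborhoods of clean edges are disjoint. By Cauchy–Schwarz and (4), replacing $x^0$ by $x$ on them changes the expectation by $O(\varepsilon)$. By (3), the other red edges contribute $O(\varepsilon)$.

Near a clean edge $e$, the marked graph is $G-e$ with marks $\tilde y-P(M_{G-e})s_e$. This does not depend on the rest of the coloring. So, as $n\to\infty$, the expectation of the first term is within $O(\varepsilon)$ of the left side of the lemma, with $P(M_{T-e})$ in place of $M_{T-e}^{-1}$.

**The second term.** Only an $O(p)$ fraction of the balls examined by $\varphi$ and $\psi$ contain a red edge, in expectation. Together with (4), this shows that the second term converges to the right side of the lemma as $n\to\infty$ and then $p\to0$.

Finally, let $\varepsilon\to0$. Since $\|P(M_{T-e})-M_{T-e}^{-1}\|\le\varepsilon/\delta$, dominated convergence completes the proof. ∎

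## 5 Linear measurements lose accuracy on the tree

Constants in this section depend only on $d$ and $\lambda$.

**Theorem 5.1.** There are $c,C>0$ such that the following holds for all $k,L\ge1$ and all sufficiently large $j$. Let $z=a+\sum_{|v|=j}\sigma_vb_v\in\mathbb R^k$ and $f:\mathbb R^k\to[-1,1]$, where $a$, $b_v$ and $f$ may depend on $T$ and on independent coins. If $f$ is $L$-Lipschitz and $\mathbb E\|z\|^2\le L^2$, then
$$\mathbb E[\sigma_of(z)]\le\mathbb E|m_j|-c\,(k+\log L)^{-C}.$$
If instead $k=1$ and $f$ is monotone, then $\mathbb E[\sigma_of(z)]\le\mathbb E|m_j|-c$.

The next lemma supplies the communication problem.

**Lemma 5.2 (A hard configuration).** There are $c_0,C_1>0$ such that the following holds for every $N=2^s\ge2$ and all large $j$, with $\beta=N^{-C_1}$. With probability at least $\beta$, the tree $T$ contains $N$ *terminal* subtrees and some *dial* subtrees, all disjoint and of the form $T_v$, with the following properties.

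Condition on $T$ and on any values of the spins outside these subtrees. Let $X$ and $U$ be the spins in the terminal and dial subtrees, respectively; they are independent.

1. The $N$ messages leaving the terminal subtrees are independent. Each is at least $c_0$ with probability at least $c_0$, and at most $-c_0$ with probability at least $c_0$.
2. Call two values $x,x'$ of $X$ *far* if some terminal message differs between them by at least $c_0$. If they are far, then with probability at least $\beta$ over $U$, the numbers $m_j(x,U)$ and $m_j(x',U)$ have opposite signs and moduli at least $\beta$.

*Proof of Theorem 5.1.* The loss $\mathbb E|m_j|-\mathbb E[\sigma_of]$ equals $\mathbb E[|m_j|-m_jf]$, whose integrand is nonnegative. Condition as in Lemma 5.2, and on the coins. Then $z=z_1(X)+z_2(U)$.

We will construct a pair $(X,X')$, independent of $U$ and with both marginals equal to the law of $X$, such that
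$$\Pr(X,X'\text{ are far})\ge\tfrac12,\qquad\mathbb E|f-f'|\le\beta/2.\tag{5}$$
Primes denote evaluation at $(X',U)$. On the event in property 2, the two losses sum to at least $\beta(2-|f-f'|)$. So (5) gives a conditional loss of at least $\beta^2/4$.

To construct the pair, we assign $X$ to a *cell* and draw $X'$ independently from the conditional law given that cell. By property 1, $X$ fails to be far from any fixed $x'$ with probability at most $(1-c_0)^N$. Hence, for each cell,
$$\Pr(\text{the pair lies in this cell and is not far})\le(1-c_0)^N.\tag{6}$$

*Lipschitz rules.* By Markov's inequality, with probability at least $\beta/2$ the configuration exists and the conditional second moment of $z$ is at most $V=2L^2/\beta$. By independence, $z_1(X)$ then has total variance at most $V$. So it is within $2\sqrt V$ of its mean with probability at least $3/4$.

Let the cell be the cube containing $z_1(X)$ in a grid of mesh $\beta/(2L\sqrt k)$. Then $|f-f'|\le\beta/2$. At most $(14kL^2\beta^{-2})^k$ cubes meet a ball of radius $2\sqrt V$. By (6), condition (5) holds once
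$$(14kL^2N^{2C_1})^k(1-c_0)^N\le\tfrac14 .$$
Some $N=O((k+\log L)^2)$ satisfies this, and the total loss is at least $\beta^3/8$.

*Monotone rules.* Using extra randomness at atoms, write $z_1(X)$ as a nondecreasing function of a uniform variable on $[0,1]$. Take as cells $\lceil4/\beta\rceil$ equal subintervals. For each $U$, the oscillations of $f$ over the cells sum to at most $2$, so $\mathbb E|f-f'|\le\beta/2$. By (6), condition (5) holds for a large constant $N$. ∎

### 5.1 Proof of Lemma 5.2

We take $j$ large enough that the finite structure described below ends above depth $j$.

**Good vertices.** Call $v$ *good* if $\mathbb E[\,|\tanh h_v|\mid T_v]\ge\mathrm{OPT}/2$. This has probability at least $\mathrm{OPT}/2$.

For a good vertex with a uniform spin, each of the events $\pm\tanh h_v\ge\mathrm{OPT}/4$ has probability at least $\mathrm{OPT}/8$. Conditioning on the parent's spin multiplies probabilities by at least $1-|\lambda|$. So the message of a good vertex satisfies property 1 with $c_0=|\lambda|(1-|\lambda|)\mathrm{OPT}/8$.

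**Dials.** Put $\eta=|F(1)|<1$ and $c_1=\min_{|x|\le K_0+1}|F'(x)|$. Choose $K\ge K_0+1$ so that $|F'|\le c_1/2$ on $[K-K_0-1,\infty)$.

A *dial* at a vertex consists of $J$ of its child subtrees, each a bare path of length $i$ ending at a good vertex. Choose $i$ with $|\lambda|^iK_0\le\eta$. Each of the $J$ messages then has modulus at most $\eta$. For some $c'>0$, each has any prescribed sign and modulus at least $c'$ with probability at least $c_0$. Take $J\ge K/c'$.

Reveal the messages in turn, and ask that each point from the current partial sum toward a target $x$. The partial sum comes within $\eta$ of $x$ and stays there. So, given either spin of the vertex, the total message $u$ of the dial satisfies
$$\Pr(|u-x|\le\eta)\ge c_2:=c_0^J\qquad\text{for all }|x|\le K.\tag{7}$$
Any $J$ given children form a dial with probability bounded below by a constant.

A dial prevents cancellation. For all $a,a'\in[-K_0,K_0]$ and $b\in\mathbb R$,
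$$\Pr\Bigl(|F(u+a)-F(u+a')+b|\ge\tfrac{c_1}4|a-a'|\Bigr)\ge c_2.\tag{8}$$
Indeed, if $|b|\le\frac34c_1|a-a'|$, apply (7) with $x=0$. Otherwise, apply it with $x=K$.

**Forks.** Good vertices have *rank $0$*. An *$i$-fork* is a vertex with exactly two children, each of which has as its children exactly one dial and one vertex of rank $i$. A vertex has *rank $i+1$* if it has an $i$-fork $D$ generations below it, reached through vertices with at most $\Delta$ children.

We choose $D$ and $\Delta$ so that every rank has probability at least $p_0=\min(\mathrm{OPT}/2,\pi/4)$, where $\pi$ is the survival probability of $T$. This is the usual argument for finding regular subtrees [PD91].

If rank $i$ has probability at least $p_0$, then an $i$-fork has probability at least $cp_0^2$. Choose $Z$ with $(1-cp_0^2)^Z\le1/2$. Choose $D$ so that generation $D$ has at least $Z$ vertices with probability at least $3\pi/4$. Then choose $\Delta\ge2$ so that an earlier vertex has more than $\Delta$ children with probability at most $\pi/4$. Rank $i+1$ now has probability at least $\pi/4$, and these choices do not depend on $i$.

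Unfolding the definition at a vertex $v_*$ of rank $s$ gives $N=2^s$ good descendants. Their subtrees are our terminals. Let $x,x'$ be far, and let $g,g'$ be the resulting messages of $v_*$.

Follow the path to $v_*$ from a terminal whose messages differ by at least $c_0$. Freeze all dials off this path, and reveal those on it from the bottom up. At each fork, apply (8), with $b$ the difference of the messages from the fork's other child. From the fork up through the next ranked vertex, all fields are bounded by $\Delta K_0$, and all side messages agree for $x$ and $x'$. So this stretch shrinks the difference by at most a constant factor. For some $c_3\in(0,1)$, we obtain
$$\Pr\bigl(|g-g'|\ge c_0c_3^s\bigr)\ge c_2^s.\tag{9}$$

**Balancing the root.** Require $T$ to begin with a path $o=v_0,v_1,\dots,v_m$ with a dial at each vertex. These vertices have no further children, except that $o$ has one more child $v_*$, of rank $s$. This event has probability $e^{-O(m+1)}$.

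Let $u_i$ be the total message of the dial at $v_i$. Put $t_m=u_m$ and $t_i=u_i+F(t_{i+1})$, so that $h_o=t_0+g$. We claim that, for all $|x|\le K$,
$$\Pr\bigl(|t_i-x|\le|\lambda|^{m-i}\bigr)\ge c_2^{m-i+1}.\tag{10}$$
For $i=m$, this follows from (7). For $i<m$, with probability at least $c_2$ we have $|x-u_i|\le\eta$, and then $x-u_i=F(x')$ for some $|x'|\le1$. In that case $|t_i-x|\le|\lambda|\,|t_{i+1}-x'|$, and downward induction applies.

Choose $m=O(s)$ with $|\lambda|^m\le c_0c_3^s/4$. On the event in (9), apply (10) with $i=0$ and target $-(g+g')/2$. With total probability $e^{-O(s)}$, the two root fields have opposite signs and moduli at least $c_0c_3^s/4$. Since $m_j=\tanh h_o$, the lemma follows for large $C_1$. ∎

## 6 Belief propagation converges exponentially fast

Let $m_t^{(\gamma)}$ be the posterior mean of the root when each spin at depth $t$ is flipped independently with probability $(1-\gamma)/2$.

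**Proposition 6.1.** For every $\gamma\in(0,1]$, there are $c,C>0$ such that $\mathbb E|m_t^{(\gamma)}|\ge\mathrm{OPT}-Ce^{-ct}$ for all $t$.

We describe a symmetric observation of a spin by the law $\nu$ of its posterior mean. Write $s\nu$ for the law of $s$ times this mean, and $V(\nu)$ for its second moment. Write $\nu\preceq\nu'$ for convex order, which means that $\nu$ is a degraded version of $\nu'$. Let $Q$ be one generation of BP on such laws. It is weakly continuous and preserves $\preceq$. We use two published facts.

- For every symmetric $\nu\ne\delta_0$, $Q^t\nu$ converges weakly to the same fixed point $\nu_*$ [YP22, Theorem 1]. Its mean absolute value is $\mathrm{OPT}$.
- For $s\in[0,1]$, we have $s\,Q\nu\preceq Q(s\nu)$, even conditionally on the number of children. This is the stringy tree lemma [EKPS00], stated as Theorem 8 of [YP22].

*Proof.* **Improving one leaf.** Let $v$ have depth $t\ge1$ and parent $w$. Given $T$ and the other observations, let $a_o,a_w$ be the posterior means of $\sigma_o,\sigma_w$, and let $\kappa_v$ be their covariance.

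An observation of $v$ with posterior mean $x/\lambda$ has likelihood proportional to $1+x\sigma_w$. It changes the root mean to $a_o+\kappa_vx/(1+a_wx)$. The conditional law of $x$ has density $1+a_wx$ with respect to $\lambda\nu$. So the new conditional second moment at the root is
$$a_o^2+\kappa_v^2\;\mathbb E_{x\sim\lambda\nu}\frac{x^2}{1+a_wx}.$$
The integrand has second derivative $2(1+a_wx)^{-3}$, which lies between two positive constants for $|x|\le|\lambda|$.

Let $\nu\preceq\nu'$, and improve the leaves from $\nu$ to $\nu'$ one at a time. This gives
$$c\,\chi_t\cdot\bigl(V(\nu')-V(\nu)\bigr)\le V(Q^t\nu')-V(Q^t\nu)\le C\,\chi_t\cdot\bigl(V(\nu')-V(\nu)\bigr).\tag{11}$$
Here $c,C$ depend only on $\lambda$, and $\chi_t=\mathbb E\sum_{|v|=t}\kappa_v^2$, with each $\kappa_v$ computed at its own stage. For fixed $t$, dominated convergence shows that $\chi_t$ is weakly continuous in $(\nu,\nu')$. Let $\chi_t^*$ be its value at $(\nu_*,\nu_*)$.

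**The numbers $\chi_t^*$ are summable.** Take $\nu=s\nu_*$, so that $\nu\preceq Q\nu\preceq\nu_*$. We claim that $V(Q\nu)-V(\nu)\ge c'(1-s)$ for $s$ near $1$.

Compare $Q(s\nu_*)$ with $sQ\nu_*=\nu$ for each number of children. By the stringy tree lemma, each contribution is nonnegative. For two children, let $A,B\le\lambda^2$ be $\lambda^2$ times their squared posterior means under $\nu_*$. With $S=s^2$, the contribution is
$$S\left(\frac{A+B-2SAB}{1-S^2AB}-\frac{A+B-2AB}{1-AB}\right).$$
It vanishes at $S=1$, where its derivative is $-2AB(1-A)(1-B)/(1-AB)^2$. This is negative with positive probability, which proves the claim.

Now sum the lower bound in (11), with $\nu'=Q\nu$, over $t=1,\dots,t_1$. The sum telescopes and is at most $V(\nu_*)-V(\nu)\le2(1-s)$. Divide by $1-s$ and let $s\to1$. This bounds $\sum_{t\le t_1}\chi_t^*$ independently of $t_1$.

**Contraction.** Fix $t_0$ with $C\chi_{t_0}^*<1/2$, and let $\nu_t=Q^t(\gamma\nu_*)\preceq\nu_*$. Since $\nu_t\to\nu_*$, the upper bound in (11) shows that $V(\nu_*)-V(\nu_t)$ eventually halves every $t_0$ steps.

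The law of $m_t^{(\gamma)}$ dominates $\nu_t$ in convex order. A martingale coupling of $\nu_t$ and $\nu_*$ therefore gives
$$\mathrm{OPT}-\mathbb E|m_t^{(\gamma)}|\le\sqrt{V(\nu_*)-V(\nu_t)}.\qquad∎$$

## 7 Proof of the main theorem

By Lemma 3.2, we may work along a typical sequence. We may also pass to a subsequence on which the graph and all computed vectors have a joint local limit.

By Theorem 4.1, the limiting entries of each outlier lie in $\mathcal A(T)$. The same is true for $\xi$. Indeed, on the tree $W^{(\ell)}_{u\to v}$ is the Kesten–Stigum martingale, which converges in $L^2$ because $d\lambda^2>1$. Its limit satisfies $W_{u\to v}\in\mathcal A(T)$ and $\mathbb E[\sigma_vW_{u\to v}]=1$. By (T3), the limit of $\sqrt n\,\xi$ is $\pm\alpha W$, for one global sign and a constant $\alpha=\alpha(d,\lambda)>0$.

**Parts (a) and (b).** The rounding is independent across vertices, and its mean is a bounded continuous local function of the marks. So the expected overlap converges to $|\mathbb E[\sigma_of_o(z_o)]|$. Replacing $f_o$ by $-f_o$ if necessary, we drop the absolute value. Fatou's lemma gives $\mathbb E\|z_o\|^2\le L^2$.

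Given $T$ and the coins, the coordinates of $z_o$ lie in $\mathcal A(T)$. Hence
$$z^{(j)}=\mathbb E[z_o\mid T,\text{coins},\sigma_{\le j}]$$
is affine in the spins at depth $j$. It has second moment at most $L^2$ and converges to $z_o$. Apply Theorem 5.1 to $z^{(j)}$ and let $j\to\infty$. Halving $c$ absorbs the $o(1)$ error at finite $n$.

**Part (c).** We use the rounding scheme of [HHMRS26]. Choose $b\in(0,1]$ small enough that
$$\gamma=\mathbb E[\sigma_v\tanh(b\alpha W_{u\to v})]>0.$$
Let $t=\lfloor\frac13\log_dk\rfloor$. By enlarging $C$, we may assume $t\ge1$.

A vertex $u$ flips a coin unless $B_{2t}(u)$ is a tree with at most $k$ vertices. Otherwise, for each $v$ at distance $t$, it reads the entry $z_v$ of $\sqrt n\,\xi$ on the edge entering $v$ from the direction of $u$. It draws independent signs with means $\tanh(bz_v)$. It then runs BP, treating them as spins flipped with probability $(1-\gamma)/2$, and outputs the sign of the result. Ties are broken at random.

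The mean output is multilinear in the numbers $\tanh(bz_v)$ and bounded by $1$, so it is $\sqrt k$-Lipschitz. Any two readers of an entry are within distance $2t$ of each other, so each entry is read at most $k$ times. Thus the scale is at most $\sqrt k$.

In the limit, up to the global sign, the rounded entries are independent noisy copies of the spins at depth $t$, with correlation $\gamma$. The limiting overlap is therefore at least
$$\mathbb E|m_t^{(\gamma)}|-\Pr(|B_{2t}(o)|>k)\ \ge\ \mathrm{OPT}-Ce^{-ct}-(2t+1)d^{2t}/k,$$
by Proposition 6.1 and Markov's inequality. This is $\mathrm{OPT}-O(k^{-c'})$ for some $c'>0$. ∎
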